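\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\eps{\epsilon}
\newcommand\R{{\bf R}}
\newcommand\bl{{\bf l}}
\newcommand\bu{{\bf u}}
\newcommand\bv{{\bf v}}
\newcommand\bw{{\bf w}}
\newcommand\Ex{{\rm E}}
\newcommand\rank{\mathop{\rm rank}}
\newcommand\norm[1]{\Vert #1\Vert}
\newcommand\fro[1]{\Vert #1\Vert_F}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Topic Recovery via Rank-One Downdate:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rank-one downdate (R1D) is a greedy method for nonnegative matrix
factorization introduced by Biggs, Ghodsi and Vavasis in 2008. Their
main theorem says that, for a random nearly separable corpus, the
submatrix maximizing the R1D objective function almost coincides with
the block of a single topic. We give a short elementary proof. Its
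core is a deterministic bound, obtained by adding two inequalities,
that holds for any perturbation of a block diagonal matrix with
rank-one blocks. The only probabilistic step is one use of Markov's
inequality. The proof needs a weaker separability hypothesis than the
original one and no hypothesis on the number of documents.
\end{abstract}

\section{Rank-One Downdating}

A collection of documents can be recorded as a matrix of word counts,
and low-rank approximations of that matrix carry information about the
subjects of the documents. Latent semantic indexing \cite{lsi} obtains
such an approximation from the singular value decomposition (SVD).
Nonnegative matrix factorization \cite{LeeSeung} insists on nonnegative
factors, which are easier to read as topics. The R1D algorithm of
Biggs, Ghodsi and Vavasis \cite{BGV,BGVicml} builds these factors one
column at a time, each time looking for a submatrix that has large norm
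and is close to rank one.

The main theorem of \cite{BGV} justifies the objective function used in
this search: in a model of text adapted from Papadimitriou et
al.~\cite{Papadimitriou}, its maximizer identifies a topic. We prove
that theorem using only the triangle, Cauchy--Schwarz and Markov
inequalities and the variance of a binomial random variable.

In Section~\ref{sec:obj}, we express the objective function through the
distance to the matrices of rank at most one. Section~\ref{sec:svd}
bounds this distance for a block diagonal matrix. Earlier work is
discussed in Section~\ref{sec:related}, and the theorem is stated and
proved in Section~\ref{sec:main}.

\section{The Objective Function}
\label{sec:obj}

Let $A\in\R^{m\times n}$, and write $A(M,N)$ for its submatrix with row
set $M$ and column set $N$. The objective function of \cite{BGV} is
\begin{equation}
\fro{A(M,N)}^2-\gamma\fro{A(M,N)-\bu(M)\sigma\bv(N)^T}^2,
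\label{eq:orig}
\end{equation}
where $\fro{\cdot}$ is the Frobenius norm and $\gamma>1$ is fixed. It
is maximized over the sets $M,N$, the scalar $\sigma$, and the unit
vectors $\bu,\bv$.

To compare submatrices in different positions, we pad them with zeros.
For an $m\times n$ matrix $C$ and a set $S$ of positions, let $C_S$
agree with $C$ on $S$ and vanish elsewhere. Define
$$d(C)=\min\{\fro{C-X}:\rank X\le 1\}.$$
The product $\bu(M)\sigma\bv(N)^T$ ranges over all $|M|\times|N|$
matrices of rank at most one, and appending zero rows and columns does
not change the distance to such matrices. Optimizing over
$\bu,\sigma,\bv$ therefore turns \eqref{eq:orig} into
\begin{equation}
f(M,N)=\fro{A_S}^2-\gamma\, d(A_S)^2,\qquad S=M\times N.
\label{eq:obj}
\end{equation}
An empty $S$ has value $0$. Allowing it does not change the maximum,
since a single entry already has nonnegative value.

Because $d$ is the distance to a fixed set, the triangle inequality
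gives
\begin{equation}
|d(C)-d(C')|\le\fro{C-C'}.
\label{eq:lip}
\end{equation}

\section{Relationship to the SVD}
\label{sec:svd}

The matrix attaining $d(C)$ comes from the dominant singular vectors of
$C$. These vectors can move a long way under a small perturbation, as
an example in \cite[Section~3]{BGV} illustrates. By \eqref{eq:lip}, the
number $d(C)$ cannot, and so we work only with this number.

Let $T_1,\ldots,T_t$ be disjoint sets of rows, let $D_1,\ldots,D_t$ be
disjoint sets of columns, and put $R_k=T_k\times D_k$. Call a matrix
{\em block diagonal} if it vanishes outside $R_1\cup\cdots\cup R_t$.
The next lemma says that such a matrix is approximated at least as well
by its largest block as by any rank-one matrix. It follows from the
Eckart--Young theorem \cite{EckartYoung}, but a direct proof is just as
quick.

\begin{lemma}
If $C$ is block diagonal, then $\fro{C-C_{R_k}}\le d(C)$ for some $k$.
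\label{lem:block}
\end{lemma}

\begin{proof}
Choose $k$ to maximize $\fro{C_{R_k}}$. Every matrix of rank at most
one has the form $\bu\bw^T$ with $\norm{\bu}=1$. By the Cauchy--Schwarz
inequality,
$$\norm{C^T\bu}^2=\sum_{h=1}^t\norm{C(T_h,D_h)^T\bu(T_h)}^2
\le\sum_{h=1}^t\fro{C_{R_h}}^2\norm{\bu(T_h)}^2\le\fro{C_{R_k}}^2.$$
Hence
\begin{align*}
\fro{C-\bu\bw^T}^2&=\fro{C}^2-\norm{C^T\bu}^2+\norm{C^T\bu-\bw}^2\\
&\ge\fro{C}^2-\fro{C_{R_k}}^2=\fro{C-C_{R_k}}^2.\qedhere
\end{align*}
\end{proof}

\section{Related Work}
\label{sec:related}

The only earlier proof of the theorem that we know is the original one
\cite[Section~5]{BGV}. It groups documents into dyadic length classes
and uses Chernoff--Hoeffding bounds to establish four high-probability
events. It then classifies documents as acceptable or not and terms as
heavy or not. Nine lemmas, one of which invokes a perturbation theorem
for singular vectors, determine which rows and columns the maximizer
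must contain. We keep two ideas from that paper: a true block is a good
competitor for the maximizer, and a single row or column incurs no
penalty. The first appears there in a lower bound for the optimal
value, and the second in the initialization of R1D.

Viewing a nearly separable corpus as a perturbed block diagonal matrix
goes back to Papadimitriou et al.~\cite{Papadimitriou}. Doan and
Vavasis \cite{DV1,DV2} recover rank-one blocks from random noise by
convex programming; their theorems concern different objective
functions and noise models. Comparing the objective value of an
estimator with that of the truth is a standard device in statistics,
where it is called the basic inequality \cite[Chapter~6]{BvdG}.

The new step here is to make this comparison with the block that
Lemma~\ref{lem:block} selects from within the maximizer. The entries
common to the block and the maximizer then cancel exactly, leaving only
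the symmetric difference that the theorem asks us to bound. As a
result, we never have to decide whether a particular row or column is
selected, and the noise matters only through its Frobenius norm.

\section{Behavior of the maximizer on a nearly separable corpus}
\label{sec:main}

We begin with the {\em text model} of \cite{BGV}. It has $m$ terms and
$t$ topics, and column $k$ of the $m\times t$ matrix $P$ is the
probability distribution on terms belonging to topic $k$. Fix an
integer $L\ge2$. Documents $j=1,\ldots,n$ are generated independently.
Document $j$ receives topic $k$ with probability $\tau_k$ and,
independently, a length $l_j\in\{1,\ldots,L-1\}$ from the Zipf law, in
which the probability of $l$ is proportional to $1/l$. It then consists
of $l_j$ independent samples from $P(:,k)$. The entry $A(i,j)$ counts
the occurrences of term $i$ in document $j$, and $D_k$ is the set of
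documents with topic $k$.

The model is {\em $\eps$-separable} with respect to disjoint sets of
terms $T_1,\ldots,T_t$ if $P(i,k)\le\eps$ whenever $i\notin T_k$.

\begin{theorem}
Let $\alpha>0$ and $\gamma=4$. Suppose that the text model is
$\eps$-separable with respect to $T_1,\ldots,T_t$, where
\begin{equation}
\eps^2\le\frac{\alpha}{80m^3}.
\label{eq:eps}
\end{equation}
Then for all $n\ge1$ and $L\ge2$, the following holds with probability
at least $1-160m^2/(\alpha\ln L)$. For every maximizer $(M,N)$ of
\eqref{eq:obj}, there is a topic $k$ with
$$\sum_{(i,j)\in(M\times N)\bigtriangleup(T_k\times D_k)}A(i,j)^2
\le\alpha\sum_{(i,j)\in M\times N}A(i,j)^2.$$
\label{thm:main}
\end{theorem}

The symbol $\bigtriangleup$ stands for symmetric difference.
Theorem~\ref{thm:main} contains Theorem~2 of \cite{BGV}. Indeed, the
conclusion is the same, and equations (8), (11) and (15) of that paper
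require
$$\eps^2\le\frac{3\alpha}{32\cdot512\,tm^2}\cdot\frac{1}{6\cdot278\,mt}
=\frac{\alpha}{9109504\,t^2m^3},$$
which implies \eqref{eq:eps}. Moreover, our probability tends to $1$ as
$L\to\infty$ uniformly in $n$, so it does so under the growth
conditions on $n$ and $L$ imposed there (Assumption~A1).

The proof has three steps.
\begin{itemize}
\item Lemma~\ref{lem:noise} shows that $A$ is close to its mean given
the topics and lengths.
\item Lemma~\ref{lem:large} shows that the optimal submatrix has large
norm.
\item Lemma~\ref{lem:stable} bounds the symmetric difference in terms
of the distance from $A$ to a block diagonal matrix with rank-one
blocks.
\end{itemize}
Write $\bl=(l_1,\ldots,l_n)$, and define $\bar A(i,j)=l_jP(i,k)$ for
$j\in D_k$.

\begin{lemma}
In the text model,
$\Ex\bigl[\fro{A-\bar A}^2/\norm{\bl}^2\bigr]\le2/\ln L$.
\label{lem:noise}
\end{lemma}

\begin{proof}
Given the topics and lengths, $A(i,j)$ is binomial with mean
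$\bar A(i,j)$, so its variance is at most $\bar A(i,j)$. These means
add up to $\sum_jl_j$. The conditional expectation of the ratio is
therefore at most
$$\frac{\sum_jl_j}{\sum_jl_j^2}\le\frac{n}{\sum_jl_j}
\le\frac1n\sum_j\frac1{l_j},$$
where both steps are the Cauchy--Schwarz inequality. Under the Zipf
law, the right-hand side has expectation
$\bigl(\sum_{l<L}l^{-2}\bigr)/\bigl(\sum_{l<L}l^{-1}\bigr)\le2/\ln L$.
\end{proof}

\begin{lemma}
In the text model, if $(M,N)$ maximizes \eqref{eq:obj} and
$S=M\times N$, then $\fro{A_S}^2\ge\norm{\bl}^2/m^2$.
\label{lem:large}
\end{lemma}

\begin{proof}
A single row has rank at most one, so
$$\fro{A_S}^2\ge f(M,N)\ge\max_i\norm{A(i,:)}^2\ge\fro{A}^2/m.$$
The $m$ entries of column $j$ add up to $l_j$, so their squares add up
to at least $l_j^2/m$. Thus $\fro{A}^2\ge\norm{\bl}^2/m$.
\end{proof}

The last lemma is the heart of the proof. It makes no use of the text
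model.

\begin{lemma}
Let $A,B\in\R^{m\times n}$, where $B$ is block diagonal and each
$B_{R_k}$ has rank at most one. If $(M,N)$ maximizes \eqref{eq:obj}
with $\gamma=4$ and $S=M\times N$, then for some $k$,
$$\fro{A_{S\bigtriangleup R_k}}^2\le20\fro{A-B}^2.$$
\label{lem:stable}
\end{lemma}

\begin{proof}
Put $e=\fro{A-B}$, and note that $\fro{A_Q-B_Q}\le e$ for every set $Q$
of positions. Lemma~\ref{lem:block}, applied to $B_S$, provides a block
$R=R_k$ with $\fro{B_{S\setminus R}}\le d(B_S)$. By the triangle
inequality and \eqref{eq:lip},
$$\fro{A_{S\setminus R}}\le\fro{B_{S\setminus R}}+e
\le d(B_S)+e\le d(A_S)+2e.$$
Squaring and using $(a+b)^2\le2a^2+2b^2$, we get
\begin{equation}
2\fro{A_{S\setminus R}}^2\le4d(A_S)^2+16e^2.
\label{eq:first}
\end{equation}

Next, $d(B_R)=0$, so $d(A_R)\le e$ by \eqref{eq:lip}. Optimality of
$(M,N)$ gives
$$\fro{A_R}^2-4e^2\le f(T_k,D_k)\le f(M,N)=\fro{A_S}^2-4d(A_S)^2.$$
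Cancelling the entries in $S\cap R$ leaves
\begin{equation}
\fro{A_{R\setminus S}}^2-\fro{A_{S\setminus R}}^2\le4e^2-4d(A_S)^2.
\label{eq:second}
\end{equation}
The sum of \eqref{eq:first} and \eqref{eq:second} is the required
inequality.
\end{proof}

It remains to put the three lemmas together.

\begin{proof}[Proof of Theorem~$\ref{thm:main}$]
Let $\delta=\alpha/(80m^2)$ and $B=\bar A_{R_1\cup\cdots\cup R_t}$.
Then $B$ is block diagonal, and its blocks $P(T_k,k)\bl(D_k)^T$ have
rank at most one. By separability, every entry in column $j$ of
$\bar A-B$ lies in $[0,\eps l_j]$, so \eqref{eq:eps} yields
$$\fro{\bar A-B}^2\le m\eps^2\norm{\bl}^2\le\delta\norm{\bl}^2.$$
By Lemma~\ref{lem:noise} and Markov's inequality, the event
\begin{equation}
\fro{A-\bar A}^2\le\delta\norm{\bl}^2
\label{eq:event}
\end{equation}
fails with probability at most $2/(\delta\ln L)=160m^2/(\alpha\ln L)$.
On this event, $\fro{A-B}^2\le4\delta\norm{\bl}^2$ by the triangle
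inequality. For any maximizer $S=M\times N$, Lemmas~\ref{lem:stable}
and~\ref{lem:large} now give a topic $k$ such that
\[
\fro{A_{S\bigtriangleup R_k}}^2\le80\delta\norm{\bl}^2
=\alpha\norm{\bl}^2/m^2\le\alpha\fro{A_S}^2.\qedhere
\]
\end{proof}

\noindent{\bf Remark.} The theorem of \cite{BGV} states no rate of
convergence, but the failure probabilities in its proof decay
exponentially in $n/\ln^2L$. Such a rate is also available here. The
event \eqref{eq:event} says that $\sum_jY_j\le0$, where the variables
$$Y_j=\norm{A(:,j)-\bar A(:,j)}^2-\delta l_j^2$$
are independent, identically distributed, and lie in
$[-\delta(L-1)^2,\,2(L-1)^2]$. Put $H=\sum_{l<L}1/l$. If
$L\ge4/\delta$, then
$$\Ex[Y_j]\le\Ex[l_j]-\delta\,\Ex[l_j^2]
=\frac{L-1}{H}\Bigl(1-\frac{\delta L}{2}\Bigr)
\le-\frac{\delta(L-1)^2}{4H}.$$
Hoeffding's inequality \cite{Hoeffding} says that a sum of $n$
independent variables, each confined to an interval of length $c$,
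exceeds its mean by $ns>0$ or more with probability at most
$\exp(-2ns^2/c^2)$. Hence \eqref{eq:event} fails with probability at
most $\exp\bigl(-n\delta^2/(8(2+\delta)^2H^2)\bigr)$.

\section{Conclusions}

The R1D objective function identifies a topic because its penalty
charges more for the entries outside one block than those entries
contribute. Lemma~\ref{lem:stable} makes this precise for arbitrary
noise, and the sampling of the corpus enters only through the single
event \eqref{eq:event}.

This makes it easy to change the law of the lengths. The authors of
\cite{BGV} ask about probabilities proportional to $l^{-p}$ with $p>1$.
For any $p\le3$, the ratio
$\Ex[l_j]/\Ex[l_j^2]=\sum_{l<L}l^{1-p}\big/\sum_{l<L}l^{2-p}$ tends to
$0$ as $L\to\infty$, because the denominator diverges and the ratio of
corresponding terms is $1/l$. For each sufficiently large $L$ we thus
have $\Ex[Y_j]<0$. By the law of large numbers, \eqref{eq:event}, and
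with it the conclusion of Theorem~\ref{thm:main}, then holds with
probability tending to $1$ as $n\to\infty$. For $p>3$ the ratio has a
positive limit, and this argument does not cover small $\alpha$.

A second question from \cite{BGV} is whether the alternating heuristic
inside R1D also finds a topic. The proofs above use optimality only to
compare $(M,N)$ with the true blocks and with single rows. It would
therefore be enough to show that the heuristic scores at least as well
as these $t+m$ candidates, which we have not done.

\end{document}
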